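# Inverse optimization with finite forecasts in countably infinite linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse optimization explains an observed solution as an exact optimum for nearby costs. Over an infinite horizon, the observed decision-maker can only have used finite forecasts. We ask how small a cost change, in the maximum metric, can be guaranteed when each decision uses $H$ periods of forecast. We study discounted staircase programs with bounded activities, penalized constraint violations, and separable piecewise linear convex costs. The matrix is fixed, and the guarantee must hold for all costs, bounds and right-hand sides. We bound the best guarantee above and below by absolute multiples of one matrix quantity, evaluated at $\lceil H/2\rceil$ and $H$. For time-invariant matrices that satisfy a connectivity condition, we prove a sharp threshold. Let $\lambda$ be the discount factor and $\varrho$ the supremum of the growth factors of periodically repeated bases. The best guarantee decays with exponential rate $\lambda\varrho$ if $\lambda\varrho<1$, is $O(1/H)$ if $\lambda\varrho=1$, and stays bounded away from zero if $\lambda\varrho>1$.

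Keywords: infinite-dimensional optimization; inverse optimization; forecast horizons; circuits

## 1 Introduction

Infinite-horizon models of production, storage and Markov decision processes (MDPs) lead to countably infinite linear programs (CILPs). Their constraints typically form a staircase, in which each period is tied to the preceding one. Ahuja and Orlin [1] posed the inverse problem for a finite linear program (LP): change the costs as little as possible so that a given solution becomes optimal. Ghate [9] carried this problem over to CILPs and approximated it by finite LPs.

The solution in [9] is given for all periods, and the optimality imputed to it involves all future data. Any actual planner must commit to each decision after a finite forecast. We therefore ask whether *some* planner with an $H$-period forecast always produces a solution that is exactly optimal for nearby costs. If so, the infinite problem can be solved period by period, with its constraints intact and only a small error in its costs. If not, inverse optimization will sometimes report a substantial cost change even though the planner used the true costs, however long the forecast and whatever the planning method.

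We answer this question for staircase programs with bounded activities, penalized constraint violations, and separable piecewise linear convex costs. Fix the matrix and the discount factor $\lambda$. Let $\mathcal R(H)$ be the smallest distance, in the maximum metric, that a planner can guarantee over all remaining data. We define a quantity $\gamma(H)$ from sign patterns of the matrix and prove
$$\tfrac12\gamma(H)\le \mathcal R(H)\le \min\{12\,\gamma(\lceil H/2\rceil),\ (8H+4)\,\gamma(H)\}.$$
The matrix may vary with time, and the constants do not depend on its size or on $\lambda$.

For time-invariant matrices that satisfy a connectivity condition, we then find a critical discount factor $1/\varrho$. The distance $\mathcal R(H)$ decays exponentially below it, is $O(1/H)$ at it, and does not tend to zero above it. We apply these results to networks, production smoothing, and MDPs with bounds on state-action frequencies.

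Earlier work on finite forecasts mainly concerns convergence of truncations [11], forecast horizons and stopping rules [3, 6], or loss in objective value [2, 13]. Shin and Zavala [16] study decay of sensitivity in staircase LPs. Two lines of work are closer in spirit. Magni and Sepulchre [14] prove inverse optimality of stabilizing receding-horizon controllers for time-invariant systems. Guo, Chen and Tong [12] show that the usual rolling dispatch of electricity generally has no uniform supporting prices. We optimize over all planners and determine the necessary cost change.

Our proofs borrow several tools. These are approximate complementary slackness as used in network flows [10], penalties on changes of plan [5], and conformal decomposition into circuits [15]. The number $\varrho$ is related to circuit imbalance [7]. Lemma 5.2 is an analog of the Berger–Wang formula [4], and its proof adapts the usual irreducibility argument for matrix semigroups (compare [8]). All proofs are in the appendix.

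## 2 Staircase CILPs and supporting prices

Fix $0<\lambda<1$ and matrices $A_n,B_n$ for $n=1,2,\ldots$. The decision $x_n$ in period $n$ is a finite vector of *activities* and *slacks*, with one slack for each row. That is, $A_n=[A_n'\ \ I]$, and the columns of $B_{n+1}$ that multiply slacks are zero. With $x_0=0$, consider
$$(P)\qquad \min\ \sum_{n=1}^\infty\lambda^n\sum_j f_{nj}(x_{nj}) \tag{1}$$
$$A_nx_n-B_nx_{n-1}=b_n,\qquad n=1,2,\ldots. \tag{2}$$
We assume the following throughout.

**C1.** For an activity, $f_{nj}$ is convex and piecewise linear on a non-empty closed subinterval of $[-1,1]$, and is $+\infty$ elsewhere.

**C2.** For a slack, $f_{nj}$ is convex and piecewise linear on $\Re$, with slopes in $[-1,1]$.

**C3.** $\lambda^n\|B_n\|\to0$, where $\|B_n\|$ is the sum of the absolute entries of $B_n$.

Each function has finitely many pieces, so $(P)$ becomes a CILP when each piece is given its own variable. The constants 1 in C1 and C2 fix the units of quantity and cost. We call $(b,f)$ an *instance*.

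A sequence $x$ is *feasible* if it satisfies (2) and every $f_{nj}(x_{nj})$ is finite. It is *optimal* if, in addition, every feasible $x'$ satisfies
$$\liminf_{N\to\infty}\ \sum_{n\le N}\lambda^n\sum_j\big[f_{nj}(x'_{nj})-f_{nj}(x_{nj})\big]\ge0.$$
This is ordinary optimality when the series in (1) converge.

For row prices $y=(y_n)$, define
$$\sigma_n(y)\triangleq A_n^\top y_n-\lambda B_{n+1}^\top y_{n+1}.$$
Suppose $A_au_a=s$ and $A_nu_n=B_nu_{n-1}$ for $a<n\le N$. Then the following sum telescopes:
$$\sum_{n=a}^N\lambda^nu_n^\top\sigma_n(y)=\lambda^ay_a^\top s-\lambda^{N+1}y_{N+1}^\top B_{N+1}u_N. \tag{3}$$

We say that $y$ *$\delta$-supports* $x$ in period $n$ if every $\sigma_{nj}(y)$ lies within $\delta$ of the subdifferential $\partial f_{nj}(x_{nj})$. The slack components of $\sigma_n(y)$ form the vector $y_n$. By C2, $\delta$-support thus implies $\|y_n\|_\infty\le1+\delta$.

**Lemma 2.1.** *Suppose $x$ is feasible and $y$ $\delta$-supports $x$ in every period. Then $x$ is optimal for costs $f_{nj}(t)+q_{nj}t$, for some $q$ with $|q_{nj}|\le\delta$ for all $n,j$.*

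## 3 Inverse optimization formulation

For a feasible $x$, the inverse problem is
$$(\mathrm{INV}(x))\qquad R(x)\triangleq\inf\Big\{\sup_{n,j}|q_{nj}|\ :\ x\text{ is optimal for the costs } f_{nj}(t)+q_{nj}t\Big\}. \tag{4}$$
As in [1, 9], only costs are changed. The maximum metric, also studied in [1], treats all periods alike. An upper bound $\epsilon$ on $R(x)$ gives the bound $\epsilon\sum_{n,j}\lambda^nw_{nj}$ in the weighted absolute sum metric of [9].

A *planner with lookahead $H\ge1$* assigns a feasible $x$ to every instance, in such a way that $x_n$ depends only on $(b_k,f_k)$ for $k\le n+H$. The planner may know all the matrices and has no computational limit. Define
$$\mathcal R(H)\triangleq\inf_{\text{planners}}\ \sup_{\text{instances}}\ R(x). \tag{5}$$
We always have $\mathcal R(H)\le1$. Indeed, if each activity minimizes its own cost, then $y=0$ 1-supports the resulting solution.

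**Definition 3.1.** A *witness of span $H$ and margin $\gamma\in(0,1]$* consists of a period $a$, vectors $u_a,\ldots,u_{a+H}$ with $u_a\ne0$, and prices $v_a,\ldots,v_{a+H+1}$ with $\|v_n\|_\infty\le1$. With $u_{a-1}=0$, these must satisfy
$$A_nu_n=B_nu_{n-1},\qquad u_{nj}\,\sigma_{nj}(v)\ge\gamma|u_{nj}|\ \text{ for all } j,\qquad a\le n\le a+H. \tag{6}$$
Let $\gamma(H)$ be the supremum of the margins of such witnesses, or zero if there are none.

Here $u$ is a change of plan that begins in period $a$. The bounded price change $v$ rewards every component of $u$ by at least $\gamma$ per unit. The function $\gamma(H)$ is non-increasing and depends only on the matrices and $\lambda$.

**Theorem 3.2. Lower bound:** *Under C1–C3, $\mathcal R(H)\ge\gamma(H)/2$.*

The proof builds two instances that agree through period $a+H$. Their unique optimal solutions are $u$ and $-u$, and these survive every cost change smaller than $\gamma/2$. The instances depend on $H$, and $u_a$ may be very small. The theorem concerns the cost change needed for exact optimality, and not the size of the planner's error.

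## 4 A rolling solution algorithm

We now show that these pairs of instances are essentially the only obstacle. Take a window $W=\{a_0,\ldots,N\}$, a previous plan $\bar x$, and weights $\delta_n\in[0,1]$. Consider the finite LP
$$(Q)\qquad\min\ \sum_{n\in W}\lambda^n\Big[\sum_jf_{nj}(x_{nj})+\delta_n\|x_n-\bar x_n\|_1\Big]$$
subject to (2) for $n\in W$ and $x_{a_0-1}=\bar x_{a_0-1}$. The vector $\bar x_n$ need not be defined when $\delta_n=0$.

Every choice of activities within their bounds determines the slacks, so $(Q)$ has an optimal solution $x$. LP duality gives prices $y$, with $y_{N+1}=0$, such that
$$\sigma_{nj}(y)\in\partial f_{nj}(x_{nj})+\delta_n\,\partial|\cdot|\,(x_{nj}-\bar x_{nj}),\qquad n\in W. \tag{7}$$
In particular, $y$ $\delta_n$-supports $x$ in period $n$, and $\|y_n\|_\infty\le2$.

**Lemma 4.1.** *Let $\eta>4\gamma(L)$ and $\{a,\ldots,a+L\}\subseteq W$. Suppose that, in each period $n=a,\ldots,a+L$, the plan $\bar x$ satisfies (2), we have $\delta_n\ge\eta$, and one price sequence $\bar y$ $(\delta_n-\eta)$-supports $\bar x$. Suppose also that the entries of $\bar y$ are bounded by 2 in absolute value. If $x_{a-1}=\bar x_{a-1}$, then $x_a=\bar x_a$.*

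The same lemma shows that prices are needed only on short windows.

**Lemma 4.2.** *Let $\eta>4\gamma(L)$ and $\delta+\eta\le1$, and let $x$ be feasible. Suppose that for every $a$, some price sequence with entries bounded by 2 in absolute value $\delta$-supports $x$ in periods $a,\ldots,a+L$. Then $R(x)\le\delta+\eta$.*

The algorithm uses positive integers $L,\ell$ with $L+\ell=H+1$, and a number $\eta>0$. In round $t=0,1,2,\ldots$, it does the following.

1. Set $W_t=\{\max(1,t\ell+1-L),\ldots,(t+1)\ell+L\}$.
2. For $n\in W_t$, set $\delta_n$ to $\eta$ times the number of earlier windows that contained $n$.
3. Solve $(Q)$ on $W_t$ with the current plan as $\bar x$, and overwrite the plan on $W_t$.
4. Implement the decisions for periods $t\ell+1,\ldots,(t+1)\ell$.

Each LP covers at most $2H+1$ periods. It includes some decisions that have already been implemented. For the value of $\eta$ used below, Lemma 4.1 shows that it leaves them unchanged.

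**Theorem 4.3. Minimax inverse distance:** *Suppose C1–C3 hold, and let $\chi=\lceil2L/\ell\rceil+1$. If $4\gamma(L)<\eta\le1/\chi$, the algorithm is a planner with lookahead $H$, and its output satisfies $R(x)\le\chi\eta$ on every instance. Consequently, for all $H\ge1$,*
$$\tfrac12\gamma(H)\le\mathcal R(H)\le\min\{12\,\gamma(\lceil H/2\rceil),\ (8H+4)\,\gamma(H)\}. \tag{8}$$

Thus $\mathcal R(H)\to0$ exactly when $\gamma(H)\to0$. The first upper bound preserves polynomial rates of decay, and the second preserves exponential rates.

## 5 The critical discount factor

A *circuit* of a matrix is a non-zero null vector with minimal support. The *window matrix* of periods $a,\ldots,N$ consists of the rows and columns of (2) from those periods. The first lemma of this section also holds for time-varying matrices.

**Lemma 5.1.** *If a witness of span $H$ and margin $\gamma$ exists, then one exists whose $u$ is a circuit of the window matrix of periods $a,\ldots,a+H$. It satisfies*
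$$0<\gamma\sum_{k=a}^n\lambda^k\|u_k\|_1\le\lambda^{n+1}\|B_{n+1}u_n\|_1,\qquad a\le n\le a+H. \tag{9}$$

Now suppose $A_n=A$ and $B_n=B\neq0$, each with $m$ rows. The instance $(b,f)$ may still vary arbitrarily with time. Let $M_L$ be the window matrix of periods $1,\ldots,L$.

A *basis of length $L$* is a set $S$ of $mL$ linearly independent columns of $M_L$. For $s\in\Re^m$, let $u^S(s)$ be the unique vector supported on $S$ with
$$Au_1=s,\qquad Au_n=Bu_{n-1},\quad n=2,\ldots,L.$$
The *transfer matrix* $T_S$ maps $s$ to $Bu^S(s)_L$. It describes how a disturbance passes through $L$ periods when only the variables in $S$ respond. A basis $S$ followed by a basis $S'$ is again a basis, by block triangularity, and its transfer matrix is $T_{S'}T_S$.

Writing $\operatorname{spr}$ for spectral radius, define the *growth factor*
$$\varrho\triangleq\sup\{\operatorname{spr}(T_S)^{1/L}\ :\ L\ge1,\ S\text{ a basis of length }L\}. \tag{10}$$
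For rational $A$ and $B$, Cramer's rule and Hadamard's inequality bound the entries of $T_S$ exponentially in $L$, so $\varrho<\infty$.

Let $G_L$ be the bipartite graph on the rows and columns of $M_L$, with an edge for each non-zero entry. We impose one further condition.

**C4.** For every non-zero row $i$ and non-zero column $j$ of $B$, there is an $L$ such that $G_L$ contains a path from row $i$ of period 1 to column $j$ of period $L$.

This holds, for example, if the bipartite graph of $A$ is connected.

**Lemma 5.2.** *Under C4, $\varrho>0$, and the supremum in (10) is unchanged if we admit only bases whose transfer matrix has rank one. If $\varrho<\infty$, there is a constant $C$ such that*
$$\|T_Ss\|_1\le C\varrho^L\|s\|_1$$
*for every basis $S$ of every length $L$ and every $s$ in the range of $B$.*

**Lemma 5.3.** *If C4 holds and $\varrho<\infty$, there is a constant $C'$ such that, for all $H$,*
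$$\gamma(H)\le C'\Big/\sum_{k=0}^H(\lambda\varrho)^{-k}.$$

**Lemma 5.4.** *Let $S$ be a basis of length $L$ whose transfer matrix has rank one and an eigenvalue $\mu\ne0$. There is a constant $c>0$ such that, for all $H$,*
$$\gamma(H)\ge c\Big/\sum_{k=0}^{\lfloor H/L\rfloor}(\lambda^L|\mu|)^{-k}.$$

**Theorem 5.5. Critical discount factor:** *Suppose the matrices are time-invariant, $B\ne0$, and C1–C4 hold.*

1. *If $\lambda\varrho<1$, then $\lim_{H\to\infty}\mathcal R(H)^{1/H}=\lambda\varrho$.*
2. *If $\lambda\varrho=1$, then $\mathcal R(H)=O(1/H)$.*
3. *If $\lambda\varrho>1$, then $\inf_H\mathcal R(H)>0$.*

In particular, $\mathcal R(H)$ cannot tend to zero at a rate slower than $1/H$ in this class.

The main difficulty is that a witness need not be periodic, and it may contain flows that anticipate later constraints. Lemma 5.2 closes any long amplification into a periodic one, losing only a constant factor. It does so by inserting a path along which a single quantity is transmitted. The resulting transfer matrix has rank one, which lets us construct bounded prices in Lemma 5.4.

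## 6 Applications to networks, production smoothing and MDPs

Theorem 4.3 gives a bound for time-varying networks that does not depend on their size.

**Proposition 6.1.** *Suppose C1–C3 hold and each column of (2) has at most one entry $+1$, at most one entry $-1$, and no other non-zero entry. Then*
$$\mathcal R(H)\le\min\{48/H,\ (16H+8)\lambda^{H+1}\}.$$

Gains change the picture. Consider one asset with gross return $\theta>0$, so that $A=[1\ \ 1]$ and $B=[\theta\ \ 0]$.

**Proposition 6.2.** *For this model, $\varrho=\theta$. If $\lambda\theta=1$, then $\mathcal R(H)=\Theta(1/H)$.*

Thus $\mathcal R(H)\to0$ exactly when the return does not exceed $1/\lambda$.

Growth can also be hidden. In a production smoothing model, the activities are a stock $w_n$ and a production rate $p_n$. The rows are
$$w_n+r_n=w_{n-1}+p_{n-1}+b_{n1},\qquad p_n+r'_n=p_{n-1}+b_{n2}. \tag{11}$$
The slack $r_n$ represents disposal or outside purchase, and $r_n'$ represents a change of rate. Both eigenvalues of the uncontrolled dynamics equal 1.

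**Proposition 6.3.** *For (11), $\varrho\ge4^{1/5}$. Hence, under C1–C2, $\inf_H\mathcal R(H)>0$ whenever $\lambda\ge0.76$.*

Finally, consider non-stationary MDPs with costs bounded by $\bar c$, as in [9]. Without side constraints, a standard argument shows that finite forecasts cause no difficulty. By contraction, the rolling-horizon action has a $Q$-value within $2\bar c\lambda^{H+1}/(1-\lambda)$ of the optimal one. Lowering its cost by this gap makes it optimal and leaves the optimal costs-to-go unchanged.

Now let the activities be undiscounted state-action frequencies. The matrix $A'$ sums them over actions, and $B$ holds the transition probabilities. Condition C1 permits bounds on the frequencies, and C2 charges for violations of flow balance.

**Proposition 6.4.** *For every $\lambda\in(0,1)$, there is a time-invariant transition law with three states and at most two actions per state such that, over the instances allowed by C1–C2, $\inf_H\mathcal R(H)>0$.*

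We leave open how to compute $\varrho$ in general, and whether $\mathcal R(H)$ always has exact order $1/H$ at the threshold.

## Appendix: proofs

**Proof of Lemma 2.1.** Choose $|q_{nj}|\le\delta$ with $\sigma_{nj}(y)-q_{nj}\in\partial f_{nj}(x_{nj})$. Let $x'$ be feasible and put $u=x'-x$. Apply the subgradient inequality and then (3) with $a=1$ and $s=0$. The modified cost of $x'$ over the first $N$ periods exceeds that of $x$ by at least $-\lambda^{N+1}y_{N+1}^\top B_{N+1}u_N$. By C1, this term has absolute value at most $2(1+\delta)\lambda^{N+1}\|B_{N+1}\|$, which tends to zero by C3. ∎

**Proof of Theorem 3.2.** Take a witness of span $H$ and margin $\gamma$, and put $N=a+H$. Extend $u$ and $v$ by zeros, and scale $u$ so that all $|u_{nj}|\le1$. Let $D_{nj}=[-|u_{nj}|,|u_{nj}|]$.

For an activity, let $f_{nj}$ be zero on $D_{nj}$ and infinite elsewhere. For a slack, let $f_{nj}$ be the distance to $D_{nj}$. Put $b_n=0$ for $n\neq N+1$, and define two instances by $b_{N+1}=\mp B_{N+1}u_N$. The sequences $x^\pm=\pm u$ are feasible for the respective instances and have zero cost.

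We claim that, for all $t$ in the domain of $f_{nj}$,
$$f_{nj}(t)\ge\sigma_{nj}(\pm v/2)\,(t-x^\pm_{nj})+\tfrac\gamma2|t-x^\pm_{nj}|. \tag{12}$$
By symmetry, take the upper sign and $u_{nj}\ge0$.

- If $u_{nj}>0$ and $t\le u_{nj}$, the right side is non-positive by (6).
- If $j$ is an activity with $u_{nj}=0$, then $t=0$ and both sides vanish.
- In the remaining cases, $j$ is a slack and $f_{nj}(t)=|t-u_{nj}|$. Then (12) follows from $|\sigma_{nj}(v/2)|\le1/2$ and $\gamma\le1$.

Every feasible $x$ vanishes after period $N+1$. Multiply (12) by $\lambda^n$ and sum. The price terms cancel by (3), so the cost of $x$ is at least $\frac\gamma2\sum_n\lambda^n\|x_n-x_n^\pm\|_1$. Hence $x^\pm$ is the only optimal solution after any cost change with $\sup|q_{nj}|<\gamma/2$.

The two instances agree through period $a+H$, so a planner chooses the same $x_a$ in both. This choice cannot equal both $u_a$ and $-u_a$. Thus $R(x)\ge\gamma/2$ in one of the instances. ∎

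**Proof of Lemma 4.1.** Put $u=x-\bar x$ and $v=y-\bar y$. Then $u_{a-1}=0$, the equations in (6) hold with span $L$, and the entries of $v$ are bounded by 4 in absolute value.

Suppose $u_{nj}\ne0$ with $a\le n\le a+L$. By (7), $\sigma_{nj}(y)=g+\delta_n\operatorname{sign}(u_{nj})$ for some $g\in\partial f_{nj}(x_{nj})$. By hypothesis, $\sigma_{nj}(\bar y)=\bar g+e$ with $\bar g\in\partial f_{nj}(\bar x_{nj})$ and $|e|\le\delta_n-\eta$. Convexity gives $(g-\bar g)u_{nj}\ge0$, so
$$u_{nj}\sigma_{nj}(v)\ge\eta|u_{nj}|.$$
If $u_a\ne0$, then $(u,v/4)$ is a witness of span $L$ and margin $\eta/4>\gamma(L)$. This is impossible. ∎

**Proof of Lemma 4.2.** For $N>L$, solve $(Q)$ on $\{1,\ldots,N\}$ with $\bar x=x$ and all weights equal to $\delta+\eta$. Apply Lemma 4.1 successively for $a=1,\ldots,N-L$. It shows that the solution agrees with $x$ in these periods. The prices in (7) therefore $(\delta+\eta)$-support $x$ in periods $1,\ldots,N-L$.

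These prices are bounded by 2, so a subsequence converges coordinatewise as $N\to\infty$. The limit $(\delta+\eta)$-supports $x$ in every period. Now apply Lemma 2.1. ∎

**Proof of Theorem 4.3.** A period belongs to at most $\lceil(2L+\ell)/\ell\rceil=\chi$ windows. All weights are thus at most $(\chi-1)\eta\le1$.

Consider round $t\ge1$. On $W_t\cap W_{t-1}$, each weight is $\eta$ larger than in round $t-1$. By (7), the prices from round $t-1$ therefore $(\delta_n-\eta)$-support the previous plan there. The window $W_{t-1}$ ends at $t\ell+L$. Applying Lemma 4.1 successively from the first period of $W_t$ shows that round $t$ changes no decision in periods $n\le t\ell$.

Implemented decisions are thus never revised, and the output $x$ is feasible. A decision $x_n$ implemented in round $t$ uses data through period $(t+1)\ell+L\le n+H$. So the algorithm is a planner with lookahead $H$.

Given $a\ge1$, choose $t$ with $t\ell<a+L\le(t+1)\ell$. Then $\{a,\ldots,a+L\}\subseteq W_t$, and $x$ agrees with the plan of round $t$ in these periods. The prices of that round $(\chi-1)\eta$-support $x$ there. Lemma 4.2 gives $R(x)\le\chi\eta$.

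If $4\chi\gamma(L)<1$, letting $\eta$ decrease to $4\gamma(L)$ gives $\mathcal R(H)\le4\chi\gamma(L)$. Otherwise the same bound follows from $\mathcal R(H)\le1$. The choice $L=\lceil H/2\rceil$ has $\ell\ge L$ and $\chi\le3$. The choice $L=H$ has $\chi=2H+1$. Together with Theorem 3.2, these give (8). ∎

**Proof of Lemma 5.1.** Every null vector $u$ of a finite matrix is a sum of circuits whose non-zero entries have the same signs as the corresponding entries of $u$ [15]. One of these circuits is non-zero in period $a$, and it satisfies (6) with the same $v$. Inequality (9) follows from (3) with $s=0$, from (6), and from $\|v_{n+1}\|_\infty\le1$. ∎

**Proof of Lemma 5.2.** Let $V$ be the range of $B$. Every transfer matrix maps $\Re^m$ into $V$.

*Step 1: bases built from paths.* Let $\mathcal I$ be a non-empty set of non-zero rows of $B$, and $\mathcal J$ a non-empty set of non-zero columns of $B$. By C4, some $G_L$ joins $\mathcal I$ in period 1 to $\mathcal J$ in period $L$. Take a shortest such path $i_1,j_1,\ldots,i_p,j_p$.

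This path has no chords and meets the two sets only at its ends. Its columns are activities, because a slack column has just one neighbor and is zero in $B$. Let $S$ consist of $j_1,\ldots,j_p$ and the slacks of all rows off the path. The submatrix on the rows and columns of the path is bidiagonal, with non-zero entries on both diagonals. Hence $S$ is a basis.

Solving along the path, we find an $\alpha\ne0$ with the following property. For every $s$ supported on $\mathcal I$, the restriction of $u^S(s)_L$ to $\mathcal J$ has the value $\alpha s_{i_1}$ at $j_p$ and is zero elsewhere.

*Step 2: two consequences.* First take $\mathcal I$ and $\mathcal J$ to be all non-zero rows and columns of $B$. We obtain a basis $S_0$ with
$$T_{S_0}s=(\xi^\top s)\,h\qquad\text{for }s\in V.$$
Here $h=\alpha Be_{j_p}\ne0$, and $\xi=e_{i_1}$ does not vanish identically on $V$.

Next, let $0\neq s\in V$ and $\zeta^\top B\ne0$. Take $\mathcal I$ and $\mathcal J$ to be the supports of $s$ and $\zeta^\top B$. We obtain a basis $S$ with $\zeta^\top T_Ss\ne0$. It follows that, as $S$ varies, the vectors $T_Sh$ span $V$ and the functionals $\xi^\top T_S$ span the dual of $V$.

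Choose finitely many bases that give these two spanning sets. By equivalence of norms, there is a constant $C_0$ such that every linear map $T:V\to V$ has $\ell_1$ operator norm
$$\|T\|\le C_0\max_{S',S''}|\xi^\top T_{S''}\,T\,T_{S'}h|, \tag{13}$$
where $S'$ and $S''$ range over the chosen bases.

*Step 3: closing up.* Let $\varrho_1\le\varrho$ be the supremum in (10) over bases whose transfer matrix has rank one. Given a basis $S$ of length $L$, concatenate $S_0,S',S,S''$. The length of this basis exceeds $L$ by a bounded amount. On $V$, its transfer matrix is
$$s\mapsto(\xi^\top s)\,T_{S''}T_ST_{S'}h,$$
whose only possible non-zero eigenvalue is $\mu=\xi^\top T_{S''}T_ST_{S'}h$.

If $\mu\ne0$, running the concatenation twice gives a transfer matrix of rank one on $\Re^m$, with eigenvalue $\mu^2$. By Step 2, some $T_S$ is non-zero on $V$, so (13) shows that $\mu\ne0$ does occur. Hence $\varrho_1>0$.

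If $\varrho_1=\infty$, there is nothing more to prove. Otherwise, (13) gives $\|T_S|_V\|\le C\var_{}^{}$-type growth with base $\varrho_1$, that is,
$$\|T_S|_V\|\le C\varrho_1^L$$
with $C$ independent of $S$ and $L$. Applying this to $k$ repetitions of $S$ gives $\operatorname{spr}(T_S)^k\le C\varrho_1^{kL}$. Letting $k\to\infty$ shows that $\varrho=\varrho_1$. ∎

**Proof of Lemma 5.3.** Take a witness as in Lemma 5.1, and put $N=a+H$. For $a\le n<N$, the columns in the support of $u$ from periods $n+1,\ldots,N$ are independent in the window matrix of those periods. Otherwise a dependence, extended by zeros, would be a null vector with support strictly inside that of $u$.

Complete these columns with slacks to a basis $S$ of length $N-n$. Then $Bu_N=T_SBu_n$. Lemma 5.2 gives a constant $C_1$ such that
$$\|Bu_N\|_1\le C_1\varrho^{N-n}\|u_n\|_1,\qquad a\le n\le N,$$
where $C_1$ has been enlarged to cover $n=N$. Substitute these bounds into (9) at its last period, and cancel $\|Bu_N\|_1>0$. This gives $\gamma\sum_{k=0}^H(\lambda\varrho)^{-k}\le C_1\lambda$. ∎

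**Proof of Lemma 5.4.** Write $T_S=h\xi^\top$, so that $\mu=\xi^\top h$. Put
$$\nu=\lambda^L|\mu|,\qquad p=\lfloor H/L\rfloor+1,\qquad N=pL,\qquad \Sigma=\sum_{k=0}^{p-1}\nu^{-k}\ge1.$$
Implied constants below may depend on $A,B,\lambda$ and $S$, but not on $H$.

*The change of plan.* Choose $i$ with $\xi_i\ne0$. The slack of row $i$ in period 1 is not in $S$, since otherwise $T_Se_i=0$. Let $S^p$ be $p$ repetitions of $S$. Let $u$ equal $u^{S^p}(e_i)$ with that slack set to $-1$. Then $u_1\neq0$, and $u$ is a null vector of $M_N$.

For $1\le k\le p$, we have $Bu_{kL}=\xi_i\mu^{k-1}h$. Hence
$$E_k\triangleq\sum_{n\le kL}\lambda^n\|u_n\|_1=O(\nu+\cdots+\nu^k)=O(\nu^k\Sigma).$$

*The prices.* Let $v_{N+1}$ be the multiple of $h$ satisfying $-\lambda^{N+1}v_{N+1}^\top Bu_N=E_p$. Since $S^p$ is a basis, there are unique $v_1,\ldots,v_N$ with $\sigma_{nj}(v)=\operatorname{sign}(u_{nj})$ on $S^p$.

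By (3), $\sum_n\lambda^nu_n^\top\sigma_n(v)=E_p$. Each column in $S^p$ contributes $\lambda^n|u_{nj}|$ to this sum, so the one additional slack does too. Thus $u_{nj}\sigma_{nj}(v)=|u_{nj}|$ for all $j$ and all $n\le N$.

*The size of the prices.* Applying (3) to the first $k$ blocks gives
$$-\lambda^{kL+1}\xi_i\mu^{k-1}\,h^\top v_{kL+1}=E_k.$$
So $|h^\top v_{kL+1}|=O(\Sigma)$ for $1\le k\le p$. In particular, $v_{N+1}=O(\Sigma)$.

Next apply (3) on block $k$ to $u^S(s)$, for each unit vector $s$. This gives
$$v_{(k-1)L+1}=\lambda^L\xi\,(h^\top v_{kL+1})+O(1)=O(\Sigma).$$
The remaining prices in block $k$ are fixed linear functions of $v_{kL+1}$ and of the prescribed signs. They too are $O(\Sigma)$.

Dividing $v$ by a sufficiently large constant multiple of $\Sigma$ gives a witness of margin $c/\Sigma$ and span $N-1\ge H$. ∎

**Proof of Theorem 5.5.** If $\lambda\varrho>1$, Lemma 5.2 supplies a basis with rank-one transfer matrix and $\lambda^L|\mu|>1$. The sum in Lemma 5.4 is then bounded, and Theorem 3.2 gives part 3.

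If $\lambda\varrho=1$, Lemma 5.3 gives $\gamma(H)=O(1/H)$. The first upper bound in (8) gives part 2.

If $\lambda\varrho<1$, Lemma 5.3 and the second upper bound in (8) give $\mathcal R(H)=O(H(\lambda\varrho)^H)$. Theorem 3.2 and Lemma 5.4 give $\liminf_H\mathcal R(H)^{1/H}\ge\lambda|\mu|^{1/L}$ for every basis as in that lemma. By Lemma 5.2, the supremum of these lower bounds is $\lambda\varrho$. ∎

**Proof of Proposition 6.1.** Take a circuit witness, and put $N=a+H$. View the rows of the window as nodes. Add one root node that receives every arc end not at such a row. After scaling, the circuit is the signed indicator vector of a simple cycle.

This cycle visits the root at most once, so $\|B_{N+1}u_N\|_1\le2$. By (9), every $u_n$ is non-zero, so $\|u_n\|_1\ge1$. Then (9) at $n=N$ gives
$$\gamma(H)\le 2\lambda\Big/\sum_{k=0}^H\lambda^{-k}\le\min\{2/(H+1),\ 2\lambda^{H+1}\}.$$
Now use (8). ∎

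**Proof of Proposition 6.2.** Condition C4 holds with $L=1$. If the activity in some period of $u^S(1)$ is zero, independence forces all later entries to vanish. So $T_S=0$ unless $S$ consists of all $L$ activities, in which case $T_S=\theta^L$. Thus $\varrho=\theta$.

Suppose $\lambda\theta=1$. Take activities $\theta^{n-1}$, slack $-1$ in period 1, all other slacks zero, and $v_n=-n/(H+2)$. This is a witness of span $H$ and margin $1/(H+2)$. Theorems 3.2 and 5.5 finish the proof. ∎

**Proof of Proposition 6.3.** The graph $G_2$ is connected, so C4 holds. Let $S$ consist of $w_1,\ldots,w_4$, $p_1,\ldots,p_5$, and $r_4'$. For any right-hand side, the equations determine first $w_1,\ldots,w_4$ and $p_1,p_2,p_3$. The stock row of period 5 then determines $p_4$, and the remaining rows determine $r_4'$ and $p_5$. So $S$ is a basis of length 5.

For $s=(1,1)$, we get $w=(1,2,3,4,0)$ and $p=(1,1,1,-4,-4)$. Thus $T_Ss=-4s$ and $\varrho\ge4^{1/5}$. Since $4^{-1/5}<0.76$, part 3 of Theorem 5.5 applies. ∎

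**Proof of Proposition 6.4.** Let $0<\theta<\lambda/4$. State 1 has two actions. The first leads to states 1 and 2 with probability $1/2$ each. The second leads to states 2 and 3 with probabilities $1/2+\theta$ and $1/2-\theta$. States 2 and 3 each have one action, which leads to state 1. The transition graph is strongly connected, so C4 holds.

Define a set $S$ of $3L$ columns as follows:

- the first action of state 1 in all $L$ periods;
- the second action of state 1 in periods $1,\ldots,L-1$;
- the slack of state 2 in period 1;
- the slack of state 3 in all $L$ periods.

For $n<L$, the two frequencies at state 1 are determined by the row of state 1 in period $n$ and the row of state 2 in period $n+1$. This $2\times2$ system has determinant $\pm\theta\ne0$. The other variables are determined by their own rows. So $S$ is a basis.

A unit inflow to state 1 gives frequencies $1+1/(2\theta)$ and $-1/(2\theta)$. The next inflow to state 1 is then $\kappa=1/2+1/(4\theta)$. Hence $T_S=\frac12\kappa^{L-1}(1,1,0)^\top e_1^\top$. Letting $L\to\infty$ gives $\varrho\ge\kappa>1/\lambda$, and part 3 of Theorem 5.5 applies. ∎
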